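# A threshold for global convergence of the EM algorithm on under-specified Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the EM algorithm when a univariate Gaussian location mixture with $k$ free means and free weights is fitted to a mixture with more than $k$ components. The true mixing measure may be any distribution on an interval of length $2R$, and the common variance $\sigma^2$ is known. We prove that if $k\ge 50R^2/\sigma^2$, then the Kullback–Leibler projection onto the fitted class is unique, and population EM converges to it geometrically from every initialization with distinct means and positive weights. The true model need not be separated, nor a small perturbation of a given $k$-component model. The order of the threshold is optimal: whenever $2\le k<R^2/\sigma^2$, some mixture with $k+1$ components traps EM on an open set of initializations. For the three-component model with two close components studied by Dwivedi et al., we also prove global convergence at every signal-to-noise ratio when the relative separation $\rho$ is small. At high signal-to-noise ratio, we show that the critical value is exactly $\rho=1/2$. In all the positive cases, sample-based EM estimates the projection at the rate $n^{-1/2}$.

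## 1 Introduction

The number of components in a fitted mixture is often smaller than the number of subpopulations in the data. Maximum likelihood then targets a Kullback–Leibler (KL) projection of the true distribution onto the fitted class. This class is not convex, so the projection need not be unique, and the EM algorithm need not find it.

Most convergence theory for EM assumes that the fitted class contains the truth. Balakrishnan et al. [1] gave a general local analysis. Global results for two components appear in [4, 14, 15, 16], while Jin et al. [8] exhibited bad local maxima for three or more components with fixed weights. Recently, Balanov and Bendory [2] proved that univariate population EM with free weights converges globally whenever the fit has *at least* as many components as the truth. For smaller fits they described the stationary mixtures and showed that there are finitely many, but their global guarantee does not cover this case.

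The under-specified case was studied by Dwivedi, Ho, Khamaru, Wainwright and Jordan [5]. Their main theorem concerns three true components, two of which are close, fitted by the one-parameter model $\frac12\mathcal N(-\theta,\sigma^2)+\frac12\mathcal N(\theta,\sigma^2)$. It gives geometric convergence to the projection $\bar\theta$ at high signal-to-noise ratio (SNR), from initializations within $|\bar\theta|/4$ of $\bar\theta$. For this one-parameter fit, the restriction on the initialization can be removed by concavity of the scalar EM map, an argument found in [14]. That argument does not extend to free weights and means, or to more components.

We give global guarantees for under-specified fits in which all weights and means are estimated. We treat two settings.

- *Arbitrary mixing measures.* We determine, up to a universal factor, how many fitted components guarantee global convergence for every mixing measure on an interval of length $2R$. The answer is $k\asymp R^2/\sigma^2$. It does not depend on the number of true components, which may be infinite, or on their weights and spacing.
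- *Close components.* For the true model in the main theorem of [5], we prove global convergence of the two-component fit, including regimes where $R/\sigma$ is arbitrarily large.

| Result | True mixing measure | Fit | Condition | Convergence of EM |
|---|---|---|---|---|
| [5, Thm. 1] | three atoms, model (4) | one parameter | high SNR, $\rho\le\rho_\star\le1/9$ | local |
| [2, Thm. 3.6] | $k_*$ atoms | $k$ free components | $k\ge k_*$ | global |
| Theorem 1 | arbitrary | $k$ free components | $k\ge50R^2/\sigma^2$ | global |
| Theorem 2 | $k+1$ atoms | $k$ free components | $k<R^2/\sigma^2$ | can fail |
| Theorem 3 | three atoms, model (4) | two free components | any SNR and $\rho\le\rho_0$, or high SNR and $\rho<1/2$ | global |

**Table 1.** The guarantees of this paper and the closest earlier ones.

Our proofs build on two earlier ideas. The first is the zero-counting argument of [2], applied to Lindsay's gradient function [9]. The second is to prove uniqueness by showing that every critical point is a nondegenerate local optimum and then counting critical points topologically. Baratchart and Wielonsky [3] used this strategy for rational approximation of Stieltjes functions with small support. Our main new ingredient is a curvature estimate that holds at every fixed point of EM and improves with $k$. The scale $k\asymp R^2/\sigma^2$ also separates two regimes of the approximation error in the work of Ma, Wu and Yang [11], which concerns the size of that error rather than the likelihood landscape.

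Section 2 describes the model and the algorithm. Section 3 treats arbitrary mixing measures, and Section 4 treats close components. Section 5 discusses what remains open. All proofs are in Appendix A.

**Notation:** We write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density and $\phi=\phi_1$. Positive constants $c,C$ may change between lines. Zeros are counted with multiplicity, and probability measures carry the weak topology.

## 2 Problem set-up

The data have distribution $\mathbb P_*$ with density $p(x)=\int\phi_\sigma(x-y)\,dG_*(y)$. The probability measure $G_*$ is supported in an interval of length $2R$. We fix $k\ge2$ and assume, unless stated otherwise, that $G_*$ has more than $k$ support points.

For $G=\sum_jw_j\delta_{\theta_j}$, let $\mathbb P_G$ have density $q_G(x)=\sum_jw_j\phi_\sigma(x-\theta_j)$. We identify measures having exactly $k$ atoms with points $\gamma=(w,\theta)$ of the $(2k-1)$-dimensional convex set
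$$\Gamma_k=\Big\{(w,\theta):\ w_j>0,\ \sum_jw_j=1,\ \theta_1<\dots<\theta_k\Big\}.$$
A *KL projection* is a minimizer of $\mathrm{KL}(\mathbb P_*,\mathbb P_G)$ over all $G$ with at most $k$ atoms. Equivalently, it maximizes $L(G)=\mathbb E\log q_G(X)$, where $X\sim\mathbb P_*$. We denote the Fisher information of the fitted model by $I(\gamma)$.

### 2.1 EM algorithm with free weights and means

Let $r_j(x)=w_j\phi_\sigma(x-\theta_j)/q_\gamma(x)$. The population EM operator $M(\gamma)=(w^+,\theta^+)$ maximizes over $\gamma'$ the concave function
$$\mathcal Q(\gamma';\gamma)=\sum_j\mathbb E\Big[r_j(X)\Big(\log w_j'-\frac{(X-\theta_j')^2}{2\sigma^2}\Big)\Big].$$
This function satisfies the usual inequality
$$L(\gamma')-L(\gamma)\ge\mathcal Q(\gamma';\gamma)-\mathcal Q(\gamma;\gamma).\tag{1}$$
The updates are
$$w_j^+=\mathbb E[r_j(X)],\qquad\theta_j^+=\mathbb E[Xr_j(X)]/\mathbb E[r_j(X)].\tag{2}$$
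The sample operator $M_n$ uses averages over $n$ i.i.d. observations in (2).

In terms of the gradient function $D_G(\theta)=\mathbb E[\phi_\sigma(X-\theta)/q_G(X)]$, the updates read
$$w_j^+=w_jD_G(\theta_j),\qquad\theta_j^+=T_G(\theta_j),\qquad T_G(\theta):=\theta+\sigma^2\frac{D_G'(\theta)}{D_G(\theta)}.\tag{3}$$
The number $T_G(\theta)$ is the mean of the density proportional to $\phi_\sigma(x-\theta)p(x)/q_G(x)$. Hence $T_G$ is strictly increasing, and $M$ maps $\Gamma_k$ into itself.

We call a finitely supported $G$ *stationary* if $D_G=1$ and $D_G'=0$ at each of its atoms. In $\Gamma_k$, stationary measures, fixed points of $M$ and critical points of $L$ coincide. We call $G_*$ **$k$-benign** if $M$ has exactly one fixed point $\bar\gamma\in\Gamma_k$ and $\nabla^2L(\bar\gamma)$ is negative definite.

## 3 Guarantees for EM for arbitrary mixing measures

### 3.1 Global convergence above the threshold

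We begin by locating the stationary measures. For finite $G_*$, parts (a) and (b) below are contained in Proposition 3.1 of [2] and its proof.

**Proposition 1.** *Let $G_*$ be any compactly supported probability measure, and let $G\ne G_*$ be stationary with atoms $\theta_1<\dots<\theta_m$.*

*(a) The function $p-q_G$ has exactly $2m$ real zeros, all simple.*

*(b) We have $D_G>1$ away from the atoms, and $D_G''(\theta_j)>0$ for every $j$.*

*(c) Each of the $m+1$ components of $\mathbb R\setminus\{\theta_1,\dots,\theta_m\}$ has positive $G_*$-mass.*

The next proposition says that EM does not lose a component, whether by merging two means, by sending a weight to zero, or by sending a mean to infinity. It is the under-specified counterpart of the dynamical part of [2, Theorem 3.6].

**Proposition 2.** *For every $\gamma^0\in\Gamma_k$, the sequence $\gamma^{t+1}=M(\gamma^t)$ stays in a compact subset of $\Gamma_k$, and its limit points are fixed points.*

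*If $G_*$ is $k$-benign, then $\bar\gamma$ is the unique KL projection, and the Jacobian of $M$ at $\bar\gamma$ has spectral radius $\kappa_0<1$. Moreover, for every $\kappa\in(\kappa_0,1)$ and $\gamma^0\in\Gamma_k$, we have $\|\gamma^t-\bar\gamma\|=O(\kappa^t)$.*

When $G_*$ has exactly $k$ atoms, Proposition 1(c) leaves $G_*$ as the only fixed point in $\Gamma_k$. When it has more, zero counting no longer determines the number of fixed points. Our main result does.

**Theorem 1.** *Suppose that $k\ge50R^2/\sigma^2$. Then:*

*(a) The operator $M$ has exactly one fixed point $\bar\gamma\in\Gamma_k$, and $-\nabla^2L(\bar\gamma)\succeq\frac15I(\bar\gamma)\succ0$. In particular, $G_*$ is $k$-benign.*

*(b) The point $\bar\gamma$ is the unique KL projection.*

*(c) There is $\kappa<1$ such that, for every $\gamma^0\in\Gamma_k$ and some $C<\infty$ depending on $\gamma^0$ and the model,*
$$\|\gamma^t-\bar\gamma\|\le C\kappa^t\qquad\text{for all }t\ge0.$$

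The set of initializations cannot be enlarged, since EM never separates equal means or revives a zero weight.

The proof views $\bar\gamma$ as a quadrature rule for $G_*$. Mis-specification adds to the Hessian a term of the wrong sign, proportional to the numbers $D_G''(\theta_j)$. We show that this term is at most $(1+o(1))R^2/(k\sigma^2)$ times the Fisher information, where $o(1)$ refers to the limit $R^2/(k\sigma^2)\to0$. The bound is uniform in $G_*$, even though the Fisher information can be arbitrarily close to singular.

The population guarantee passes to the sample-based algorithm without sample splitting.

**Corollary 1.** *Let $G_*$ be $k$-benign, and fix $\gamma^0\in\Gamma_k$ and $\kappa\in(\kappa_0,1)$. There is $C=C(G_*,\sigma,k,\gamma^0,\kappa)$ with the following property. For $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$, the sequence $\hat\gamma^{t+1}=M_n(\hat\gamma^t)$ started at $\gamma^0$ satisfies*
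$$\|\hat\gamma^t-\bar\gamma\|\le C\kappa^t+C\sqrt{\frac{\log(2/\delta)}n}\qquad\text{for all }t\ge0$$
*with probability at least $1-\delta$.*

### 3.2 Failure below the threshold

The order $R^2/\sigma^2$ cannot be reduced, even if the fit lacks only one component.

**Theorem 2.** *Suppose that $2\le k<R^2/\sigma^2$. There are a measure $G_*$ with $k+1$ atoms in $[-R,R]$ and a nonempty open set $O\subset\Gamma_k$ such that $M(O)\subset O$ and*
$$\inf_{\gamma\in O}\mathrm{KL}(\mathbb P_*,\mathbb P_\gamma)>\inf_{\gamma\in\Gamma_k}\mathrm{KL}(\mathbb P_*,\mathbb P_\gamma).$$

## 4 Guarantees for EM for mixtures with close components

By Theorem 2, a guarantee at large $R/\sigma$ must use some structure of $G_*$. We consider the true model from the main theorem of [5]:
$$G_*=\tfrac14\delta_{-\theta^*(1+\rho)}+\tfrac14\delta_{-\theta^*(1-\rho)}+\tfrac12\delta_{\theta^*},\qquad0<\rho<1,\qquad\eta:=|\theta^*|/\sigma>0.\tag{4}$$
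We first give a perturbation result, valid for every $k$, which also controls the bias.

**Proposition 3.** *Let $G_0$ have exactly $k$ atoms in $[-R,R]$, with parameter $\gamma_0$, and set $\Psi(y)=\int\phi_\sigma(x-y)\nabla_\gamma\log q_{\gamma_0}(x)\,dx$. There are a constant $C$ and a neighborhood of $G_0$, among probability measures on $[-R,R]$, in which every $G_*$ with more than $k$ support points is $k$-benign and satisfies*
$$\|\bar\gamma-\gamma_0\|\le C\Big\|\int\Psi\,d(G_*-G_0)\Big\|.$$

The function $\Psi$ is smooth. At fixed SNR, the bias is therefore $O(\rho^2)$ in model (4), and $O(\omega)$ when a component of weight $\omega$ is added to $G_0$. For their one-parameter fit, Dwivedi et al. observed these orders numerically and proved the orders $\rho^{1/4}$ and $\omega^{1/8}$.

**Theorem 3.** *Consider model (4) with $k=2$.*

*(a) There is a universal $\rho_0>0$ such that $G_*$ is $2$-benign for all $\rho\le\rho_0$ and all $\eta>0$.*

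*(b) For each $\rho_1\in(0,1/2)$ there are $\eta_0,c>0$ such that, for $\rho\le\rho_1$ and $\eta\ge\eta_0$, the measure $G_*$ is $2$-benign and $\kappa_0\le e^{-c\eta^2}$.*

*(c) For each $\rho\in(1/2,1)$ and all sufficiently large $\eta$, the operator $M$ has two disjoint compact invariant sets with nonempty interiors. In particular, $G_*$ is not $2$-benign.*

In cases (a) and (b), Proposition 2 and Corollary 1 give global convergence of population and sample-based EM. At high SNR, part (b) covers the whole range of $\rho$ allowed in [5, Theorem 1], and the asymptotic rate has the same form as the contraction factor there.

## 5 Discussion

An under-specified fit with $k\gtrsim R^2/\sigma^2$ components has a single fixed point with $k$ distinct atoms, and EM finds it from every nondegenerate start. Below this scale, one missing component can create a trap.

Our results leave the best constant between $1$ and $50$. They also give no uniform bound on the number of iterations. The constants $C$ and $\kappa$ depend on the model, and EM can be exponentially slow even in the well-specified case [2]. Finally, the proofs are univariate. In higher dimensions, a rotation-invariant $G_*$ rules out a direct analogue of the uniqueness statement, so a different formulation would be needed.

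## A Supplementary material

Section A.1 proves the theorems, Section A.2 the propositions, and Section A.3 the corollary. The logical order is Proposition 1, Lemmas 1 and 2, Propositions 2 and 3, and then the theorems.

By translation and scaling, we take $\sigma=1$ and $\operatorname{supp}G_*\subset[-R,R]$. For $G=\sum_jw_j\delta_{\theta_j}$, put $d\mu(y)=e^{-y^2/2}dG_*(y)$ and $c_j=w_je^{-\theta_j^2/2}$. Define
$$P(x)=\int e^{xy}d\mu(y),\qquad Q(x)=\sum_jc_je^{\theta_jx},\qquad F=P-Q,\qquad W=\phi/Q.$$
Thus $p=\phi P$ and $q_G=\phi Q$. For functions of at most exponential growth, write
$$\langle u,v\rangle=\int uvW\,dx,\qquad\|u\|^2=\langle u,u\rangle,\qquad\hat u(\theta)=\int e^{\theta x}u(x)W(x)\,dx.$$
Direct calculation and Fubini's theorem give
$$f:=\hat F=e^{\theta^2/2}(D_G-1),\qquad\langle u,F\rangle=\int\hat u\,d\mu-\sum_jc_j\hat u(\theta_j).\tag{5}$$

We need two forms of the Hessian at a fixed point in $\Gamma_k$. Consider a direction $(a,b)$ in the variables $(w,\theta)$, with $\sum_ja_j=0$. Set
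$$s_j(x)=\frac{a_j}{w_j}+b_j(x-\theta_j),\qquad v(x)=\sum_jc_js_j(x)e^{\theta_jx},\qquad d_j=w_jD_G''(\theta_j)=c_jf''(\theta_j).$$
The derivative of $q_\gamma$ in this direction is $\phi v$. Differentiating $L$ twice and using $D_G'(\theta_j)=0$ gives
$$-\nabla^2L[a,b]=\int\frac PQ\,v^2W\,dx-\sum_jd_jb_j^2,\qquad I[a,b]=\|v\|^2.\tag{6}$$
The functions $e^{\theta_jx},xe^{\theta_jx}$ are linearly independent, so $I\succ0$. If $G=G_*$, then $-\nabla^2L=I$.

Differentiating (2) gives the usual missing-information formulas [10], which hold for any data distribution:
$$\nabla M=I_c^{-1}I_m,\qquad-\nabla^2L=I_c-I_m,\tag{7}$$
where
$$I_c[a,b]=\sum_j\Big(\frac{a_j^2}{w_j}+w_jb_j^2\Big),\qquad I_m[a,b]=\mathbb E\Big[\sum_jr_js_j^2-\Big(\sum_jr_js_j\Big)^2\Big]\ge0.$$

### A.1 Proofs for population EM

#### A.1.1 Counting fixed points

Let $\mathcal S_m(G_*)$ be the set of stationary measures with exactly $m$ atoms. Let $\mathcal P_k$ be the set of probability measures on $[-R,R]$ with at least $k$ support points.

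**Lemma 1.** *Let $G_*^l\to G_*$ in $\mathcal P_k$, let $m\le k$, and let $G^l\in\mathcal S_m(G_*^l)$. Then a subsequence of $G^l$ converges in $\Gamma_m$ to an element of $\mathcal S_m(G_*)$. In particular, $\mathcal S_m(G_*)$ is compact.*

*Proof.* By Proposition 1(c), all atoms lie in $[-R,R]$. Pass to a subsequence converging to a measure $G$ with $m'\le m$ atoms. The ratios of true to fitted densities converge pointwise and are bounded by $Ce^{2R|x|}$. Hence the gradient functions converge locally uniformly on $\mathbb C$, and $G$ is stationary for $G_*$.

If $G=G_*$, then $m'\ge k\ge m$. Otherwise $D_G-1$ has exactly $2m'$ real zeros by Proposition 1(b), and at least $2m$ by Hurwitz's theorem. In both cases $m'=m$, so the parameters converge in $\Gamma_m$. ∎

**Lemma 2.** *Let $(G_*^s)_{s\in[0,1]}$ be a continuous path in $\mathcal P_k$, where $G_*^0$ has exactly $k$ atoms. Suppose that for every $s>0$ the Hessian is negative definite at every point of $\mathcal S_k(G_*^s)$. Then $G_*^1$ is $k$-benign.*

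*Proof.* Proposition 1(c) gives $\mathcal S_k(G_*^0)=\{G_*^0\}$, and the Hessian there is negative definite by (6). For each $s$, the set $\mathcal S_k(G_*^s)$ is compact and consists of isolated points, so it is finite. By the implicit function theorem, each of its points has a unique local continuation in $s$. By Lemma 1, there are no other fixed points for nearby $s$. The number of fixed points is therefore locally constant, and it equals one throughout. ∎

#### A.1.2 Proof of Theorem 1

Fix any $G\in\mathcal S_k(G_*)$ and put $N=2k\ge4$. The hypothesis reads $R\le\sqrt N/10$. By Proposition 1, the atoms lie in $[-R,R]$, the function $f$ is nonnegative with a double zero at each atom, and every $d_j$ is positive. Define
$$\lambda=\sqrt{N-1}-4R\ge(\sqrt{75}-4)R>4.66R.$$

We bound the two terms of (6) separately. The first lemma shows that removing a zero of $f$ reduces the norm by a factor of about $\sqrt N$.

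**Lemma 3.** *For all $i,j\le k$, including $i=j$, there are functions $F_j$ and $F_{ij}$ of at most exponential growth such that*
$$\hat F_j=\frac f{\theta-\theta_j},\qquad\hat F_{ij}=\frac f{(\theta-\theta_i)(\theta-\theta_j)},\qquad\|F_j\|\le\frac{\|F\|}\lambda,\qquad\|F_{ij}\|\le\frac{\|F\|}{\lambda^2}.$$

*Proof.* We adapt the commutator calculation for creation and annihilation operators. Let $\mathcal A$ be the space of smooth functions all of whose derivatives, including the function itself, grow at most exponentially. Put $U=-\log W$. Since $\log Q$ is convex, $U''\ge1$.

The operator $Au=-u'+U'u=-(uW)'/W$ preserves $\mathcal A$. It is adjoint to $\partial=d/dx$ for $\langle\cdot,\cdot\rangle$, and $\partial A-A\partial=U''$. Consequently, for $u\in\mathcal A$ and real $z$,
$$\widehat{Au}(\theta)=\theta\hat u(\theta),\qquad\|(A-z)u\|^2\ge\|(\partial-z)u\|^2+\|u\|^2.\tag{8}$$

Suppose that $u\in\mathcal A$ and $\hat u(z)=0$. The equation $(A-z)\tilde u=u$ is solved by
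$$\tilde u(x)=\frac{e^{-zx}}{W(x)}\int_x^\infty e^{zy}u(y)W(y)\,dy=-\frac{e^{-zx}}{W(x)}\int_{-\infty}^xe^{zy}u(y)W(y)\,dy.$$
Since $|Q'/Q|\le R$, we have $W(y)/W(x)\le e^{-(y-x)^2/2+R|y-x|}$ when $y\ge x\ge0$ or $y\le x\le0$. The first formula for $x\ge0$ and the second for $x\le0$ show that $\tilde u$ grows at most exponentially. The differential equation then gives $\tilde u\in\mathcal A$.

Assume $\theta_i\ge\theta_j$. List the atoms, each twice, as $z_1,\dots,z_N$, with $z_{N-1}=\theta_i$, $z_N=\theta_j$, and the first $N-2$ entries nondecreasing. This sequence is unimodal, so $\sum_l|z_{l+1}-z_l|\le4R$.

Starting from $u_N=F$, solve $(A-z_l)u_{l-1}=u_l$ for $l=N,\dots,1$. This is possible because $\hat u_l=f/\prod_{l'>l}(\theta-z_{l'})$ vanishes at $z_l$. All $u_l$ are nonzero. Put $\lambda_l=\|u_l\|/\|u_{l-1}\|$, and note that $\lambda_1\ge1$ by (8). By Cauchy–Schwarz,
$$\|(\partial-z_l)u_l\|\,\|u_{l-1}\|\ge\langle u_l,(A-z_l)u_{l-1}\rangle=\|u_l\|^2.$$
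Thus $\|(\partial-z_l)u_l\|\ge\lambda_l\|u_l\|$. Inequality (8) and the triangle inequality yield
$$\lambda_{l+1}\ge\sqrt{1+\lambda_l^2}-|z_{l+1}-z_l|.$$
The map $t\mapsto\sqrt{1+t^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Induction therefore gives $\lambda_l\ge\sqrt l-\sum_{l'<l}|z_{l'+1}-z_{l'}|$. In particular, $\lambda_{N-1},\lambda_N\ge\lambda$. Take $F_j=u_{N-1}$ and $F_{ij}=F_{ji}=u_{N-2}$. ∎

**Lemma 4.** *For every direction $(a,b)$,*
$$\sum_jd_jb_j^2\le\frac{2R^2}{\lambda^2-2R\lambda-R^2}\,\|v\|^2\le\frac2{11}\|v\|^2.$$

*Proof.* Write $\Lambda=\sum_jd_jb_j^2$ and $S=\sum_j1/d_j$. The function $u=\sum_jb_jF_j$ satisfies $\hat u(\theta_j)=0$ and $\hat u'(\theta_j)=b_jf''(\theta_j)/2$. Therefore
$$\langle v,u\rangle=\sum_jc_jb_j\hat u'(\theta_j)=\Lambda/2.$$
Lemma 3 and Cauchy–Schwarz give $\|u\|\le\sum_j|b_j|\,\|F\|/\lambda\le\sqrt{\Lambda S}\,\|F\|/\lambda$. Hence
$$\Lambda\le\frac{4S\|F\|^2}{\lambda^2}\|v\|^2.\tag{9}$$

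To bound $S\|F\|^2$, we use a test function modeled on those for Gauss–Lobatto quadrature. Let $\beta_j=1/(Sd_j)$, so that $\sum_j\beta_j=1$, and put
$$g(\theta)=(\theta^2-R^2)\Big(\sum_j\frac{\beta_j}{\theta-\theta_j}\Big)^2f(\theta).$$
The singularities are removable, and $g\le0$ on $[-R,R]$. Also $c_jg(\theta_j)=\frac12(\theta_j^2-R^2)\beta_j^2d_j$. It follows that
$$\int g\,d\mu-\sum_jc_jg(\theta_j)\le\frac{R^2}2\sum_j\beta_j^2d_j=\frac{R^2}{2S}.\tag{10}$$

The identity $\theta\sum_j\beta_j/(\theta-\theta_j)=1+\sum_j\beta_j\theta_j/(\theta-\theta_j)$ shows that $g$ is the transform of
$$u_g=F+2\sum_j\beta_j\theta_jF_j-\sum_{i,j}\beta_i\beta_j(R^2-\theta_i\theta_j)F_{ij}.$$
The coefficients $\beta_i\beta_j(R^2-\theta_i\theta_j)$ are nonnegative and sum to at most $R^2$. By (5) and Lemma 3, the left side of (10) equals
$$\langle u_g,F\rangle\ge\Big(1-\frac{2R}\lambda-\frac{R^2}{\lambda^2}\Big)\|F\|^2.$$
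Moreover, $\lambda^2-2R\lambda-R^2=(\lambda-R)^2-2R^2>11R^2$. Combining these bounds with (9) and (10) proves the lemma. ∎

It remains to compare the first term of (6) with the Fisher information.

**Lemma 5.** *For every real $x$, we have $P(x)/Q(x)\ge2/5$.*

*Proof.* Let $x_1<\dots<x_N$ be the zeros of $F$ given by Proposition 1(a). Let $V$ be the span of the functions $e^{\theta_jx}$ and $xe^{\theta_jx}$. Stationarity says that $F\perp V$.

*Step 1: factorization.* Write $\operatorname{Van}(\xi)=\prod_{i<j}(\xi_j-\xi_i)$. The Harish-Chandra–Itzykson–Zuber formula [6, 7] states that, for $\xi,z\in\mathbb R^l$,
$$\det[e^{\xi_iz_j}]=\operatorname{Van}(\xi)\operatorname{Van}(z)J_l(\xi,z),\qquad J_l(\xi,z)=C_l\int e^{\operatorname{tr}(\operatorname{diag}(\xi)\,\Omega\operatorname{diag}(z)\,\Omega^*)}\,d\Omega.$$
Here $C_l>0$, and $d\Omega$ is Haar measure on the unitary group. In particular, $J_l>0$ and $|\partial_{\xi_i}\log J_l|\le\max_j|z_j|$.

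Let $\varepsilon_j(x)$ be the divided difference of $y\mapsto e^{xy}$ at $z_1,\dots,z_j$. Column operations give
$$\det[\varepsilon_j(\xi_i)]=\operatorname{Van}(\xi)J_l(\xi,z),\tag{11}$$
and this extends by continuity to repeated $z_j$.

Take $z=(\theta_1,\theta_1,\dots,\theta_k,\theta_k)$, so that $\varepsilon_1,\dots,\varepsilon_N$ is a basis of $V$. Put $\pi(x)=\prod_{i<N}(x-x_i)$. Applying (11) with $\xi=(x_1,\dots,x_{N-1},x)$ shows that
$$\pi\psi_1\in V\qquad\text{for some }\psi_1>0\text{ with }|(\log\psi_1)'|\le R.$$

Next let $Z(y)=\prod_j(y-\theta_j)^2$, and let $\varepsilon_{N+1}(x;y)$ be the divided difference with the additional node $y$. By Newton's interpolation formula, $F$ differs from $\int Z(y)\varepsilon_{N+1}(\cdot\,;y)\,d\mu(y)$ by an element of $V$.

Evaluate the determinant of $\varepsilon_1,\dots,\varepsilon_N,F$ at $x_1,\dots,x_N,x$ in two ways: by expanding along the last column, and by (11). The result is
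$$F(x)=(x-x_N)\pi(x)\psi_2(x),\qquad\psi_2(x)=\frac{\int Z(y)\,J_{N+1}\big((x_1,\dots,x_N,x),(z,y)\big)\,d\mu(y)}{J_N\big((x_1,\dots,x_N),z\big)}.$$
Thus $\psi_2>0$ and $|(\log\psi_2)'|\le R$. Since $N$ is even, $P>Q$ outside $[x_1,x_N]$.

*Step 2: location of the zeros.* The relation $\langle F,\pi\psi_1\rangle=0$ says that $x_N$ is the mean of the density proportional to $\pi^2\phi\,\psi_1\psi_2/Q$. The function $e^{-3Rx}\psi_1\psi_2/Q$ is nonincreasing. Hence $x_N$ is at most the mean of the density proportional to $\pi(x)^2\phi(x-3R)$.

For any polynomial $Y$ of degree $N-1$, the Hermite expansion gives $\int(Y')^2\phi\le(N-1)\int Y^2\phi$. Therefore
$$\int xY^2\phi=2\int YY'\phi\le2\sqrt{N-1}\int Y^2\phi.$$
Taking $Y(x)=\pi(x+3R)$, we get $x_N\le B:=3R+2\sqrt{N-1}\le2.3\sqrt N$. By reflection, $x_1\ge-B$.

*Step 3: the ratio between the zeros.* Fix $x\in[x_1,x_N]$ with $F(x)\ne0$. For $r>0$ and real $t$,
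$$|F(x+re^{\mathrm it})|\le(P(x)+Q(x))\,e^{Rr|\cos t|}.$$
The average of $|\cos t|$ over a period is less than $0.637$. Jensen's formula [12, Chapter 15] for the entire function $F$ gives
$$\frac{|F(x)|}{P(x)+Q(x)}\le e^{0.637Rr}\prod_{i=1}^N\min\Big\{1,\frac{|x-x_i|}r\Big\}\le e^{0.637Rr}\Big(\frac{2B}r\Big)^N.$$
Choose $r=N/(0.637R)$. Since $BR/N\le0.23$, the right side is at most $(1.274\,e\cdot0.23)^N\le0.8^4=0.4096$. Therefore $P(x)/Q(x)\ge0.5904/1.4096>2/5$. ∎

By (6) and Lemmas 4 and 5, every fixed point in $\Gamma_k$ satisfies
$$-\nabla^2L\succeq\Big(\frac25-\frac2{11}\Big)I\succeq\frac15I.$$
This holds for every true measure on $[-R,R]$ with more than $k$ support points. Choose any $G_0$ with exactly $k$ atoms in $[-R,R]$, and apply Lemma 2 to the path $(1-s)G_0+sG_*$. This proves part (a). Parts (b) and (c) follow from Proposition 2. ∎

#### A.1.3 Proof of Theorem 2

We place $k-1$ heavy atoms near the origin and two light atoms at $\pm R$. The heavy atoms occupy $k-1$ fitted components, and the last component has to choose a side.

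*Step 1: a scalar problem.* Put $m=2k-2$ and $K(a,b)=\sum_{l\ge m}(ab)^l/l!$. Since $m$ is even, Taylor's theorem gives $K(a,b)>0$ for $ab\ne0$. For $\theta\ne0$ and $\alpha\in(0,1)$, define
$$\Phi_\alpha(\theta)=\frac{\alpha K(\theta,R)+(1-\alpha)K(\theta,-R)}{\sqrt{K(\theta,\theta)}}>0.$$
The function $\Phi_{1/2}$ tends to zero at infinity. Near the origin,
$$\Phi_{1/2}(\theta)=\frac{R^m}{\sqrt{m!}}\Big(1+\frac{R^2-k}{2k(2k-1)}\theta^2+O(\theta^4)\Big).$$
Since $R^2>k$, there is a compact interval $\mathcal I\subset(-\infty,0)$ on which the maximum of $\Phi_{1/2}$ exceeds both endpoint values.

Fix $\alpha>1/2$ close enough to $1/2$ that the same holds for $\Phi_\alpha$. For $\theta>0$ we have $K(\theta,R)>K(\theta,-R)$, and so $\Phi_\alpha(\theta)>\Phi_\alpha(-\theta)$. Hence
$$\max_{\partial\mathcal I}\Phi_\alpha<\max_{\mathcal I}\Phi_\alpha<\max_{-\mathcal I}\Phi_\alpha.\tag{12}$$

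*Step 2: the heavy atoms.* Let $G_0$ be uniform on $\{\epsilon,2\epsilon,\dots,(k-1)\epsilon\}$, with parameter $\gamma_0\in\Gamma_{k-1}$. Write $Q_\gamma=q_\gamma/\phi$, $e_\theta(x)=e^{\theta x-\theta^2/2}$ and $Y=\alpha e_R+(1-\alpha)e_{-R}$. We work in $L^2(\phi/Q_{\gamma_0})$. Let $\Pi$ be the projection onto the orthogonal complement of
$$V_\epsilon=\operatorname{span}\{e^{j\epsilon x},\,xe^{j\epsilon x}:1\le j<k\}.$$

As $\epsilon\to0$, we have $Q_{\gamma_0}\to1$, and the divided-difference basis of $V_\epsilon$ converges to $(x^l/l!)_{l<m}$. All these functions, and $1/Q_{\gamma_0}$, are bounded by $Ce^{C|x|}$. The Hermite expansion $e_\theta=\sum_l\theta^l\mathrm{He}_l/l!$ then shows that $\langle\Pi e_a,\Pi e_b\rangle\to K(a,b)$ locally uniformly.

We may therefore fix $\epsilon$ so small that the atoms of $G_0$ avoid $\mathcal I\cup(-\mathcal I)$, and the function
$$\Phi(\theta)=\langle\Pi Y,\Pi e_\theta\rangle/\|\Pi e_\theta\|$$
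is positive on this set and satisfies (12).

*Step 3: the light atoms.* For small $\tau>0$, take
$$G_*=(1-\tau)G_0+\tau\big(\alpha\delta_R+(1-\alpha)\delta_{-R}\big).$$
Consider fits of the form $G=(1-\tau w)G_{\gamma_0+\tau u}+\tau w\delta_\theta$, where $G_\gamma$ is the measure with parameter $\gamma$, $u$ is tangent to $\Gamma_{k-1}$, and $w>0$. We use the identity
$$\mathrm{KL}(\mathbb P_*,\mathbb P_G)=\int\!\!\int_0^1\frac{(1-s)(p-q_G)^2}{q_G+s(p-q_G)}\,ds\,dx.$$
On compact sets of $(u,w,\theta)$, the functions $\phi/p$, $\phi/q_G$ and $|p-q_G|/(\tau\phi)$ are bounded by $Ce^{C|x|}$. Dominated convergence gives, uniformly on such sets as $\tau\to0$,
$$2\tau^{-2}\,\mathrm{KL}(\mathbb P_*,\mathbb P_G)\to\mathcal J(u,w,\theta):=\big\|Y-we_\theta-(1-w)Q_{\gamma_0}-u\cdot\nabla_\gamma Q_{\gamma_0}\big\|^2.$$

The function inside the norm is orthogonal to $Q_{\gamma_0}$. The functions $u\cdot\nabla_\gamma Q_{\gamma_0}$ fill the orthogonal complement of $Q_{\gamma_0}$ in $V_\epsilon$. For $\theta\in\mathcal I\cup(-\mathcal I)$, it follows that $\mathcal J$ is a strictly convex quadratic in $(u,w)$ with minimum $\|\Pi Y\|^2-\Phi(\theta)^2$. The minimizer $(u(\theta),w(\theta))$ is continuous, and $w(\theta)=\Phi(\theta)/\|\Pi e_\theta\|>0$.

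Fix $0<r<\min_{\mathcal I}w(\theta)$, and let
$$\mathcal K=\{(u,w,\theta):\ \theta\in\mathcal I,\ |(u,w)-(u(\theta),w(\theta))|\le r\}.$$
By (12), $\min_{\mathcal K}\mathcal J$ is strictly smaller than $\min_{\partial\mathcal K}\mathcal J$. It is also strictly larger than the value of $\mathcal J$ at some point with $\theta\in-\mathcal I$ and $w>0$.

For small $\tau$, both strict inequalities hold for the KL divergence. Moreover, $(u,w,\theta)\mapsto G$ maps a neighborhood of $\mathcal K$ homeomorphically onto an open subset of $\Gamma_k$. Let $\mathcal K_\tau$ be the image of $\mathcal K$, and set
$$O=\Big\{\gamma\in\mathcal K_\tau:\ L(\gamma)>\max_{\partial\mathcal K_\tau}L\Big\}.$$
This set is open and nonempty, and it satisfies the inequality in the theorem.

*Step 4: invariance.* Let $\gamma\in O$. By (1) and concavity of $\mathcal Q(\cdot\,;\gamma)$, we have $L\ge L(\gamma)$ on the segment from $\gamma$ to $M(\gamma)$. This segment cannot meet $\partial\mathcal K_\tau$, so $M(\gamma)\in O$. ∎

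#### A.1.4 Proof of Theorem 3

By reflection, assume $\theta^*=\eta$. The true atoms are $y_0=-\eta(1+\rho)$, $y_1=-\eta(1-\rho)$ and $y_2=\eta$.

*Part (b).* Consider any fixed point in $\Gamma_2$. The asymptotic estimates below, as $\eta\to\infty$, are uniform over fixed points and over $0<\rho\le\rho_1$.

Proposition 1(c) gives $y_0<\theta_1<y_1<\theta_2<y_2$. By (2), $w_1\theta_1+w_2\theta_2=\mathbb EX=0$. Thus $\theta_2>0$, the gap $\Delta=\theta_2-\theta_1$ lies in $[\eta/2,5\eta/2]$, and $w_2=|\theta_1|/\Delta\ge1/5$. Write
$$r_1(x)=\frac1{1+e^{\Delta(x-\tau)}},\qquad\tau=\frac{\theta_1+\theta_2}2+\frac1\Delta\log\frac{w_1}{w_2}.$$

For fixed $\Delta$, these functions have monotone likelihood ratio in $\tau$. Hence $\mathbb E[Xr_1]/\mathbb E[r_1]$ is nondecreasing in $\tau$. At $\tau=y_0$ we would have, for $\Delta\ge8$,
$$\mathbb E[(X-y_0)r_1]\le-\tfrac12\mathbb E(y_0-X)_++\sup_{s>0}se^{-\Delta s}\le-\frac{\phi(0)}8+\frac1{e\Delta}<0.$$
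Since $\theta_1>y_0$, the actual value of $\tau$ exceeds $y_0$. Consequently $w_1\ge\frac12\mathbb P(X\le y_0)\ge1/16$, and $\tau=(\theta_1+\theta_2)/2+O(1/\eta)$.

This gives $\tau\ge y_0/2-o(1)$, so $w_1=\mathbb E[r_1]\ge1/4-o(1)$. Then $\theta_2=|\theta_1|w_1/w_2\ge(1/3-o(1))|\theta_1|$, which implies $\tau\ge y_0/3-o(\eta)$. We obtain
$$\tau-y_1\ge\tfrac23(1-2\rho_1)\eta-o(\eta),\qquad y_2-\tau\ge\eta/2-o(1).$$

All true atoms are thus at distance at least $c\eta$ from $\tau$. Use $r_1r_2\le e^{-\Delta|x-\tau|}$ on the event $|X-\tau|\ge c\eta/2$, and a Gaussian tail bound on its complement. Since both weights are bounded below, for large $\eta$ we get
$$I_m[a,b]=\mathbb E[r_1r_2(s_1-s_2)^2]\le C\,\mathbb E[r_1r_2(\eta^2+X^2)]\,I_c[a,b]\le e^{-c'\eta^2}I_c[a,b].$$
By (7), the Hessian is negative definite and the Jacobian has spectral radius at most $e^{-c'\eta^2}$. Lemma 2, applied to the path of models with separations $s\rho$, completes part (b).

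*Part (a).* Take $\rho\le1/4$, and let $\eta_0\ge1$ be given by part (b) with $\rho_1=1/4$. Part (b) covers $\eta\ge\eta_0$. If $\eta\le4/25$, the support has half-length at most $1/5$, and Theorem 1 applies with $k=2$.

For $\eta\in[4/25,\eta_0]$, the measures $\frac12(\delta_{-\eta}+\delta_\eta)$ form a compact family. It is covered by the open neighborhoods of Proposition 3, taken on $[-2\eta_0,2\eta_0]$. Their union contains model (4) for all such $\eta$ once $\rho$ is below a universal constant.

*Part (c).* In the coordinates $(w,\theta/\eta)$, consider the two points
$$\big((\tfrac12,\tfrac12),\,(-1,1)\big)\qquad\text{and}\qquad\big((\tfrac14,\tfrac34),\,(-(1+\rho),\tfrac{1+\rho}3)\big).$$
They list the masses and centroids of the partitions $\{y_0,y_1\},\{y_2\}$ and $\{y_0\},\{y_1,y_2\}$. For $1/2<\rho<1$, the midpoint of the centroids strictly separates the two groups in each case.

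Take disjoint closed balls around these points, small enough that the weights stay positive and the strict separation persists. By (2), as $\eta\to\infty$, the operator $M$ converges uniformly on each ball to its center. Both balls are therefore invariant for large $\eta$. By Proposition 2, $G_*$ is not $2$-benign. ∎

### A.2 Proofs for the structure and bias of the fit

#### A.2.1 Proof of Proposition 1

We use a consequence of Rolle's theorem. If $Y$ is a real-rooted polynomial and $Y(\partial)u$ has no real zero, then $u$ has at most $\deg Y$ real zeros.

Since $G\ne G_*$, we have $F\not\equiv0$. Suppose that $F$ has $s<\infty$ sign changes, and let $Y$ have simple roots exactly at these points. Then $Y(\partial)f(\theta)=\int e^{\theta x}YFW\,dx$ never vanishes, so $f$ has at most $s$ zeros. Stationarity gives $f$ at least $2m$ zeros. Hence $F$ has at least $2m$ sign changes.

A nontrivial combination of $m$ exponentials has at most $m-1$ zeros. Therefore $G_*$ is not carried by the atoms of $G$. With $Z(y)=\prod_j(y-\theta_j)^2$, it follows that
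$$Z(\partial)F(x)=\int Z(y)e^{xy}\,d\mu(y)>0.$$
So $F$ has at most $2m$ zeros, which proves (a).

The same count shows that the zeros of $f$ are exactly the $\theta_j$, each of multiplicity two. Thus $f$ has constant sign. By (5), $\int f\,d\mu=\|F\|^2>0$, which proves (b).

Suppose that one of the intervals in (c) has zero mass. Divide $Z$ by one linear factor for each finite endpoint of that interval, and call the quotient $Y$. It vanishes at all the atoms of $G$ and has one strict sign at all other points outside the interval. Hence $Y(\partial)F=\int Y(y)e^{xy}d\mu(y)$ never vanishes. Since $\deg Y<2m$, this contradicts (a). ∎

#### A.2.2 Proof of Proposition 2

Write $G_t,D_t,T_t$ for the objects associated with $\gamma^t$, and $\mathcal S_m=\mathcal S_m(G_*)$.

*Step 1: limit points.* By (2) and Jensen's inequality, $\sum_jw_j^t(\theta_j^t)^2\le\mathbb EX^2$ for $t\ge1$. So $(G_t)$ is tight, and $p/q_{G_t}\le Ce^{C|x|}$ uniformly in $t$. Along any subsequence with $G_t\to G$, we therefore have $D_t\to D_G$ locally uniformly with all derivatives.

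By (1),
$$L(\gamma^{t+1})-L(\gamma^t)\ge\sum_jw_j^{t+1}\log\frac{w_j^{t+1}}{w_j^t}+\frac12\sum_jw_j^{t+1}(\theta_j^{t+1}-\theta_j^t)^2.$$
The function $L$ is bounded above. By Pinsker's inequality, $w_j^{t+1}-w_j^t\to0$, and also $w_j^{t+1}(\theta_j^{t+1}-\theta_j^t)\to0$. By (3), these two quantities equal $w_j^t(D_t(\theta_j^t)-1)$ and $w_j^tD_t'(\theta_j^t)$. Hence every limit point of $(G_t)$ is stationary.

The bounded-Lipschitz distance between $G_t$ and $G_{t+1}$ also tends to zero, so the set of limit points is connected. The sets $\mathcal S_1,\dots,\mathcal S_k$ are disjoint, and they are compact by Lemma 1. All limit points therefore lie in a single $\mathcal S_m$. We assume $m<k$ and derive a contradiction.

*Step 2: some component stays away from the limiting atoms.* Choose $H_t\in\mathcal S_m$ nearest to $G_t$, with atoms $z_1^t<\dots<z_m^t$. By compactness, $z_i^{t+1}-z_i^t\to0$, and $D_t-D_{H_t}\to0$ locally uniformly with all derivatives.

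At an atom $z$ of any $H\in\mathcal S_m$, we have $T_H(z)=z$ and $T_H'(z)=1+D_H''(z)>1$. By compactness and Proposition 1(c), there are $\delta,c>0$ such that the intervals $B_i^t=[z_i^t-\delta,z_i^t+\delta]$ have the following properties for all large $t$:

- They are disjoint and lie in a fixed compact subinterval of $(y_-,y_+)$, where $y_-=\min\operatorname{supp}G_*$ and $y_+=\max\operatorname{supp}G_*$.
- We have $T_t'\ge1+c$ on $B_i^t$, and $T_t(B_i^t)\supset B_i^{t+1}$.

Call the components of $\mathbb R\setminus\bigcup_iB_i^t$ *gaps*. Since $T_t$ is strictly increasing, a mean that lies in a gap remains in the corresponding gap. Each mean thus eventually stays in one interval or in one gap.

Two means cannot stay in the same interval, since their distance would grow geometrically. As $k>m$, some gap eventually holds a fixed nonempty set $J$ of components. Their total weight $\omega_t=\sum_{j\in J}w_j^t>0$ tends to zero, because the distance between $G_t$ and $H_t$ does.

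*Step 3: the weight in a gap increases.* Let $y'<y_+$ be an upper bound for all the intervals. For $H\in\mathcal S_m$ and $x\ge y'$ we have $q_H(x)\le\phi(x-y')$, after increasing $y'$ if necessary. Also $p(x)/\phi(x-y')\to\infty$ as $x\to\infty$. The same holds on the left. Hence $D_H(\theta)\to\infty$ as $|\theta|\to\infty$, uniformly over $\mathcal S_m$.

By Proposition 1(b) and compactness, there is $c_0>0$ with $D_{H_t}\ge1+2c_0$ on all gaps. Consequently, for each fixed $b$ and all large $t$,
$$w_j^{t+1}\ge(1+c_0)w_j^t\qquad\text{if }j\in J\text{ and }|\theta_j^t|\le b.\tag{13}$$
For a bounded gap, this contradicts $\omega_t\to0$. By symmetry, it remains to treat the rightmost gap.

For $t\ge1$ and $s\ge0$, Jensen's inequality gives $w_j^te^{s\theta_j^t}\le\mathbb Ee^{sX}\le e^{sy_++s^2/2}$. Dropping the superscript $t$, we get
$$w_j\le e^{-(\theta_j-y_+)^2/2}\qquad\text{when }\theta_j\ge y_+.$$
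Suppose that $\theta_j\ge y_++2$ and $x\in[\theta_j-2,\theta_j-1]$. Then $p(x)\ge G_*([y_+-\frac12,y_+])\,\phi(\theta_j-y_+-\frac12)$, and so $w_j/p(x)\le Ce^{-(\theta_j-y_+)/2}$.

All means outside $J$ are at most $y'$. Since $\omega_{t+1}=\mathbb E\sum_{j\in J}r_j(X)$, every $j\in J$ with $\theta_j\ge y_++2$ satisfies
$$\omega_{t+1}\ge\int_{\theta_j-2}^{\theta_j-1}\frac{w_j\phi(x-\theta_j)}{\phi(x-y')/p(x)+w_j\phi(x-\theta_j)/p(x)}\,dx.$$
The denominator tends to zero uniformly as $\theta_j\to\infty$. The integral of $\phi(x-\theta_j)$ over this interval is a positive constant. We can therefore fix $b>R$ so large that
$$w_j^t\le\frac{c_0}{2k(1+c_0)}\,\omega_{t+1}\qquad\text{if }j\in J\text{ and }\theta_j^t>b.$$
Together with (13), this gives $\omega_t\le\frac{1+c_0/2}{1+c_0}\,\omega_{t+1}$ for all large $t$. Again we contradict $\omega_t\to0$. Thus $m=k$, which proves the first assertion.

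*Step 4: the benign case.* If $G_*$ is $k$-benign, every trajectory converges to $\bar\gamma$. By (7), the Jacobian at $\bar\gamma$ is self-adjoint for the inner product $I_c$, and its eigenvalues lie in $[0,1)$. For $\kappa\in(\kappa_0,1)$, the operator $M$ is therefore a $\kappa$-contraction near $\bar\gamma$ in the associated norm. This gives the rate.

By ascent, $L(\gamma)\le L(\bar\gamma)$ on $\Gamma_k$. By continuity, the same holds for measures with fewer atoms. So $\bar\gamma$ is a KL projection.

Any KL projection $G$ is stationary. If it had fewer than $k$ atoms, moving a small mass to a point where $D_G>1$ would increase $L$. Hence $G\in\mathcal S_k=\{\bar\gamma\}$. ∎

#### A.2.3 Proof of Proposition 3

When $G_*=G_0$, equation (6) gives $\nabla^2L(\gamma_0)\prec0$. By joint continuity, there are $c>0$ and a ball around $\gamma_0$ on which $\nabla^2L\preceq-c\,\mathrm{Id}$ for all $G_*$ near $G_0$.

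Since $\mathcal S_k(G_0)=\{G_0\}$, Lemma 1 shows that all of $\mathcal S_k(G_*)$ lies in this ball when $G_*$ is close enough to $G_0$. Strict concavity allows at most one fixed point, and Proposition 2 supplies one. So $G_*$ is $k$-benign.

Strong concavity also gives $\|\bar\gamma-\gamma_0\|\le c^{-1}\|\nabla L(\gamma_0)\|$. The bias bound follows because $\nabla L(\gamma_0)=\int\Psi\,dG_*$ and $\int\Psi\,dG_0=0$. ∎

### A.3 Proof for sample-based EM

We prove Corollary 1 by the population-to-sample argument of [1]. We use the norm from Step 4 of Section A.2.2. Choose a closed ball $\mathbb B\subset\Gamma_k$, with center $\bar\gamma$ and radius $r$, on which $M$ is a $\kappa$-contraction. Choose $t_0$ with $\|\gamma^{t_0}-\bar\gamma\|\le r/2$. Let $\mathcal C\subset\Gamma_k$ be a compact convex set whose interior contains $\mathbb B$ and $\gamma^0,\dots,\gamma^{t_0}$.

For $\gamma\in\mathcal C$, the functions $r_j(x)$ and $xr_j(x)$ have the sub-Gaussian envelope $1+|x|$. They are Lipschitz in $\gamma$, with the square-integrable Lipschitz constant $C(1+x^2)$. For a finite-dimensional class with these two properties, $\sqrt n$ times the supremum deviation of the empirical averages has sub-Gaussian norm bounded uniformly in $n$ [13, Theorems 2.7.11, 2.14.2 and 2.14.5].

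The denominators in (2) are bounded below on $\mathcal C$. For $n\ge C\log(2/\delta)$, we therefore have, with probability at least $1-\delta$,
$$\sup_{\gamma\in\mathcal C}\|M_n(\gamma)-M(\gamma)\|\le\epsilon_n:=C'\sqrt{\log(2/\delta)/n}.$$
By increasing $C$, we can make $\epsilon_n$ smaller than any fixed constant.

Since $M$ is Lipschitz on $\mathcal C$, induction gives $\hat\gamma^t\in\mathcal C$ and $\|\hat\gamma^t-\gamma^t\|\le C''\epsilon_n$ for $t\le t_0$. In particular, $\hat\gamma^{t_0}\in\mathbb B$. Provided $\epsilon_n\le(1-\kappa)r$, all later iterates stay in $\mathbb B$ and satisfy
$$\|\hat\gamma^{t+1}-\bar\gamma\|\le\kappa\|\hat\gamma^t-\bar\gamma\|+\epsilon_n.$$
Summing this recursion proves the corollary. ∎
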